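# A Scaling Proof of the Bias-Variance Decomposition for kNN Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nedel'ko (2023) gave an asymptotic bias-variance decomposition for the kNN method with uniformly distributed features, a linear regression function and independent additive noise. He derived it in dimension one and stated it without proof in higher dimensions.

We give a short proof for all dimensions. At the center of a ball, deleting the farthest sample point yields a one-term recursion for the variance, so no neighbor distance has to be analyzed. At a fixed inner point of any bounded domain, the answer for the ball of equal volume holds with an exponentially small error. The number of neighbors may be fixed, or may grow up to a fraction of the sample size that depends on the point and the domain.

**Keywords:** bias-variance decomposition, k-nearest neighbors algorithm, random features, geometric probability

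## 1. Introduction

Splitting the prediction error into bias and variance [3] is a standard way to describe how a learning method responds to a change of its complexity. For the $k$ nearest neighbors (kNN) method with non-random features, the variance is $\sigma^2/k$, where $\sigma^2$ is the variance of the noise [4].

Random features add a second term. Nedel'ko [6, Propositions 1 and 2] found its asymptotic form at inner points, for uniform features and a linear regression function. In dimension one this term grows with $k$.

The derivation in [6] treats the neighbors one by one. It uses their approximate symmetry to discard the covariances, replaces binomial probabilities by Poisson ones, integrates to find the second moment of each neighbor distance, and sums these moments. The approximation errors are not estimated. The proof for higher dimensions is omitted there as more cumbersome.

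Related calculations appeared earlier. Ayano [1] bounded the kNN error for uniform features by integrating over the position of the $(k+1)$-th neighbor. Moments of neighbor distances are obtained from their densities and the Beta integral in [7] and, for a ball centered at the query point, in [2]. Percus and Martin [7] also observed that edge effects in these moments are exponentially small. These tools could be combined into another proof of Nedel'ko's formulas, although we have not seen this written out.

In this paper, we work with a point that the method does not use, namely the farthest one. In a ball centered at the query point, deleting it leaves the same problem with a smaller sample and a smaller radius. The only integral required is that of a power function. The proof needs no covariances of neighbors, densities of order statistics, Beta integrals or Poisson limit.

The device of singling out the outermost point is classical. It underlies Crofton's method in geometric probability [8, Ch. 5] and Malmquist's product representation of uniform order statistics [5]. Our contribution is to apply it directly to the kNN prediction. No result of the cited papers is used in the proofs.

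## 2. Problem statement

### 2.1. Regression model

Let $X\subset\mathbb R^n$ be a bounded measurable set of volume $V>0$. The cases considered in [6] are the cube $[0,1]^n$ and other rectangular boxes.

The training sample consists of $N$ independent pairs $(x^\omega,y^\omega)$, where $x^\omega$ is uniform on $X$ and
$$y^\omega=x^\omega_1+\delta^\omega,\qquad \omega=1,\dots,N.$$
The subscript $1$ denotes the first coordinate. The noise $\delta^\omega$ is independent of $x^\omega$ and has mean $0$ and variance $\sigma^2$. The value to be predicted at a fixed point $x$ is $y=x_1+\delta$, where $\delta$ is an independent copy of the noise.

This covers every linear regression function $b+\langle w,x\rangle$. Indeed, $b$ cancels from the error, and we may rotate $X$ so that $w$ points along the first axis. The variable $T$ defined below is then multiplied by $|w|$.

### 2.2. The kNN method

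For $1\le k\le N$, let $\xi_1(x),\dots,\xi_k(x)$ be the $k$ sample points closest to $x$ in the Euclidean distance. Ties have probability zero. The prediction $f(x)$ is the average of the responses at these points.

Denote by $T$ the first coordinate of the vector
$$\frac1k\sum_{i=1}^k\xi_i(x)-x .$$
We write $\mathsf E$ for expectation and $\mathsf D$ for variance, and we put $a=2/n$.

## 3. Bias and variance

We have $f(x)=x_1+T+\bar\delta$, where $\bar\delta$ is the average noise of the selected points. The selection depends only on the features. So, given the features, $\bar\delta$ has mean $0$ and variance $\sigma^2/k$. It follows that
$$\mathsf E\,(y-f(x))^2=\underbrace{(\mathsf ET)^2}_{\text{bias}}+\underbrace{\mathsf DT+\frac{\sigma^2}{k}}_{\text{variance}}+\underbrace{\sigma^2}_{\text{noise}}. \tag{3.1}$$

It remains to find $\mathsf ET$ and $\mathsf DT$.

## 4. Decomposition for random features

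### 4.1. Center of a ball

**Proposition 1.** *Let $X$ be the ball of radius $r$ centered at $x$. For all $1\le k\le N$ we have $\mathsf ET=0$ and $\mathsf DT=M$, where*
$$M=\frac{r^2}{(n+2)k}\prod_{j=k+1}^{N}\frac{j}{j+a}. \tag{4.1}$$

*Proof.* Reflection in the center gives $\mathsf ET=0$. Since $T$ scales with the radius, we may take $x=0$ and $r=1$. A uniform point $z$ of the unit ball satisfies $\mathsf P(|z|\le t)=t^n$ for $0\le t\le1$, so
$$\mathsf E|z|^s=\frac{n}{n+s},\qquad s\ge0 .$$

Fix $k$, and let $m_N$ be the value of $\mathsf ET^2$ for a sample of size $N$. If $N=k$, then $T$ is the average of $k$ independent centered variables, and
$$m_k=\frac{\mathsf Ez_1^2}{k}=\frac{\mathsf E|z|^2}{nk}=\frac1{(n+2)k}.$$

If $N>k$, the farthest point does not enter $T$. There are $N$ equivalent choices for its index. Given $x^N=z$, the point $x^N$ is the farthest with probability $|z|^{n(N-1)}$. Conditionally on this event, the other $N-1$ points are independent and uniform in the ball of radius $|z|$, so $T^2$ has mean $|z|^2m_{N-1}$. Therefore
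$$m_N=N\,\mathsf E|z|^{n(N-1)+2}\;m_{N-1}=\frac{N}{N+a}\,m_{N-1}.$$
Iterating gives (4.1). □

### 4.2. Inner point of an arbitrary domain

Now let $x$ be a fixed inner point of $X$. Choose a ball $B_0\subset X$ centered at $x$, and write its volume as $pV$, where $0<p\le 1$. As in [6], let $V_0$ be the volume of a ball of diameter $1$, and define
$$V_0=\frac{\pi^{n/2}}{2^n\,\Gamma(1+n/2)},\qquad N^*=\frac{NV_0}{V},$$
$$W=\frac{(N^*)^{-2/n}}{2n^2k^2}\sum_{m=0}^{k-1}\frac{k-m}{m!}\,\Gamma\!\left(m+\frac2n\right). \tag{4.2}$$

**Proposition 2.** *As $N\to\infty$, uniformly in $1\le k\le pN/2$,*
$$\mathsf DT=W\,(1+o(1)),\qquad (\mathsf ET)^2=o(W).$$
*Consequently,*
$$\mathsf E\,(y-f(x))^2=W\,(1+o(1))+\frac{\sigma^2}{k}+\sigma^2 .$$

This is Proposition 2 of [6]. The bias term is left out of the formula there, and here it is shown to be negligible even in comparison with $W$. Every fixed $k$ is covered, as is every sequence $k=o(N)$.

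*Proof.* Let $B$ be the ball of volume $V$ centered at $x$, and let $r$ be its radius. Then $B_0\subset B$. Keep the sample points that lie in $B_0$, and replace each of the others by an independent uniform point of $B\setminus B_0$. The new points are independent and uniform in $B$. By Proposition 1, the variable $T'$ computed from them has mean $0$ and variance $M$.

If the number $J$ of points in $B_0$ is at least $k$, the two samples have the same $k$ nearest points. Hence, by Markov's inequality,
$$\mathsf P(T\ne T')\le\mathsf P(J<k)\le 2^k\,\mathsf E\,2^{-J}=2^k\left(1-\frac p2\right)^N\le q^N,\qquad q=\left(\frac2e\right)^{p/2}<1 .$$
Both $|T|$ and $|T'|$ are bounded by a constant that depends only on $X$. Their first and second moments therefore differ by $O(q^N)$, which gives
$$\mathsf ET=O(q^N),\qquad \mathsf DT=M+O(q^N). \tag{4.3}$$
Since $a\le2$, formula (4.1) shows that
$$M\ge\frac{r^2}{(n+2)k}\cdot\frac{(k+1)(k+2)}{(N+1)(N+2)}\ge\frac{r^2}{(n+2)(N+1)(N+2)} .$$
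So the error terms in (4.3) are $o(M)$, uniformly in $k$.

It remains to compare the two explicit expressions $M$ and $W$. Equate the coefficients of $t^{k-1}$ in $(1-t)^{-2}(1-t)^{-a}=(1-t)^{-a-2}$, using $(1-t)^{-s}=\sum_{m\ge0}\frac{\Gamma(m+s)}{\Gamma(s)\,m!}t^m$. This gives
$$\sum_{m=0}^{k-1}\frac{k-m}{m!}\,\Gamma(m+a)=\frac{\Gamma(k+1+a)}{a(a+1)\,(k-1)!}.$$
Also $n^2a(a+1)=2(n+2)$, and $V=V_0(2r)^n$ implies $(N^*)^{-a}=4r^2N^{-a}$. Thus (4.2) and (4.1) become
$$W=\frac{r^2\,\Gamma(k+1+a)}{(n+2)\,k\cdot k!}\cdot N^{-a},\qquad M=\frac{r^2\,\Gamma(k+1+a)}{(n+2)\,k\cdot k!}\cdot\frac{N!}{\Gamma(N+1+a)}. \tag{4.4}$$
The ratio $M/W=N^aN!/\Gamma(N+1+a)$ does not depend on $k$, and it tends to $1$ by Euler's limit formula for the Gamma function. Together with (4.3) and (3.1), this proves the proposition. □

## 5. Particular cases

### 5.1. Dimension one

For $X=[0,1]$ we have $a=2$ and $r=1/2$, so (4.4) reads
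$$M=\frac{(k+1)(k+2)}{12\,k\,(N+1)(N+2)},\qquad W=\frac{(k+1)(k+2)}{12N^2k}.$$
At every fixed $x\in(0,1)$ the bias is exponentially small, and
$$\mathsf E\,(y-f(x))^2=\frac{(k+1)(k+2)}{12N^2k}\,(1+o(1))+\frac{\sigma^2}{k}+\sigma^2 .$$
This is Proposition 1 of [6]. Here one can take $p=2\min(x,1-x)$, so the restriction on $k$ says that $x$ is at distance at least $k/N$ from both endpoints.

### 5.2. Higher dimensions

For $X=[0,1]^2$ we have $a=1$ and $r^2=1/\pi$, so
$$M=\frac{k+1}{4\pi k\,(N+1)},\qquad W=\frac{k+1}{4\pi Nk}.$$

In any dimension, (4.4) shows that passing from $k$ to $k+1$ multiplies $W$ by
$$\frac{k\,(k+1+a)}{(k+1)^2}=1+\frac{(a-1)k-1}{(k+1)^2}.$$
Hence $W$ strictly increases from $k=2$ onward when $n=1$, and strictly decreases when $n\ge2$. For large $k$, the expression $W$ is of order $k^{2/n-1}N^{-2/n}$. This recovers the three regimes $n=1$, $n=2$ and $n>2$ described in [6].

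## 6. Discussion

The decomposition rests on two facts. Deleting the farthest point of a uniform sample in a ball only rescales the problem, and the shape of the domain matters only on an event of exponentially small probability. The argument is the same in every dimension. It also gives the finite-sample expression (4.1), which is exact at the center of a ball and has the error (4.3) at other inner points.

The factor $N/(N+a)$ in the recursion does not involve $k$. The same step applies to any bounded function of the $k$ neighbor displacements that is homogeneous of degree $s\ge0$, with $a$ replaced by $s/n$. This gives a geometric reason for the separation of the dependence on $k$ and on $N$ that was noticed for neighbor distances in [7].

As in the propositions of [6], the result concerns a fixed inner point and uniform features. It says nothing about boundary points or about the error averaged over all of $X$.

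## References

1. Ayano T. Rates of convergence for nearest neighbor estimators with the smoother regression function. 2011. arXiv:1102.5633.
2. Bhattacharyya P., Chakrabarti B.K. The mean distance to the n-th neighbour in a uniform distribution of random points: an application of probability theory. 2002. arXiv:math/0212230.
3. Geman S., Bienenstock E., Doursat R. Neural networks and the bias/variance dilemma. *Neural Computation*, 1992, vol. 4, no. 1, pp. 1–58.
4. Hastie T., Tibshirani R., Friedman J. *The Elements of Statistical Learning*. 2nd ed. Springer, 2009.
5. Malmquist S. On a property of order statistics from a rectangular distribution. *Skandinavisk Aktuarietidskrift*, 1950, vol. 33, pp. 214–222.
6. Nedel'ko V.M. On the properties of bias-variance decomposition for kNN regression. *The Bulletin of Irkutsk State University. Series Mathematics*, 2023, vol. 43, pp. 110–121. https://doi.org/10.26516/1997-7670.2023.43.110
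7. Percus A.G., Martin O.C. Scaling universalities of kth-nearest neighbor distances on closed manifolds. *Advances in Applied Mathematics*, 1998, vol. 21, pp. 424–436.
8. Solomon H. *Geometric Probability*. Philadelphia, SIAM, 1978.
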